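\documentclass[11pt,reqno]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Kerov's interlacing sequences and Coulson's integral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalues of a real symmetric matrix and of its corner of size one less define a piecewise linear function, Kerov's rectangular Young diagram. Bufetov found the uniform scaling limits of these diagrams for Wigner matrices and for Wishart matrices with limiting aspect ratio $\alpha\ge1$. We give a short self-contained proof of both results, for i.i.d.\ entries with mean zero, variance one and bounded fourth moment. Coulson's integral expresses the diagram through a single entry of the resolvent, and the limit is taken under the integral sign. The proof needs no combinatorics, no bound on the extreme eigenvalues, and no Markov--Krein correspondence.
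\end{abstract}

\section{Introduction}

Let $S$ be a real symmetric matrix of size $N\ge2$, and let $\hat S$ be its upper left corner of size $N-1$. By Cauchy's theorem, their eigenvalues $\lambda_i$ and $\mu_j$ \emph{interlace}:
\[
\lambda_1\ge\mu_1\ge\lambda_2\ge\dots\ge\mu_{N-1}\ge\lambda_N .
\]
Kerov's \emph{rectangular Young diagram} \cite{Ker} of these two sequences is the function
\begin{equation}\label{defw}
w_S(x)=\sum_{i=1}^N|x-\lambda_i|-\sum_{j=1}^{N-1}|x-\mu_j|,\qquad x\in\R .
\end{equation}
Because of the interlacing, its slopes are $\pm1$. After coinciding terms are cancelled, it has minima at the $\lambda_i$ and maxima at the $\mu_j$. For large $|x|$ it equals $|x-S_{NN}|$, since $\tr S-\tr\hat S=S_{NN}$. Rescaling the matrix rescales the diagram: $w_{S/L}(x)=w_S(Lx)/L$ for $L>0$.

Fix a constant $\kappa<\infty$. We call a real random variable \emph{standard} if it has mean $0$, variance $1$ and fourth moment at most $\kappa$. A \emph{Wigner matrix} $X_N$ is a symmetric matrix of size $N$ whose entries on and above the diagonal are i.i.d.\ and standard. The Vershik--Kerov--Logan--Shepp curve is
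\[
\Omega(x)=\begin{cases}
\dfrac2\pi\Bigl(x\arcsin\dfrac x2+\sqrt{4-x^2}\Bigr),&|x|\le2,\\[1mm]
|x|,&|x|\ge2.
\end{cases}
\]

\begin{theorem}\label{th1}
For Wigner matrices $X_N$,
\[
\sup_{x\in\R}\Bigl|\frac1{\sqrt N}\,w_{X_N}(x\sqrt N)-\Omega(x)\Bigr|\xrightarrow[N\to\infty]{}0
\]
in $L^1$, and hence in probability.
\end{theorem}

The curve $\Omega$ was discovered as the limit shape of Plancherel random partitions \cite{VK,LS}. Kerov \cite{Ker1} showed that it is also the limit of the mean diagram when a Wigner matrix is compressed to a uniformly random hyperplane. The result for a coordinate hyperplane, with convergence in probability, is due to Bufetov \cite{Buf}, as is the following counterpart.

Let $\mathcal W_N$ be an $N\times M$ matrix with i.i.d.\ standard entries, where $M=M(N)$. The corresponding \emph{Wishart matrix} is $Y_N=\mathcal W_N\mathcal W_N^t$. For $\alpha\ge1$ put $\gamma_\pm=(\sqrt\alpha\pm1)^2$. Let $\Omega_\alpha$ be the continuous function that equals $|x-\alpha|$ outside $(\gamma_-,\gamma_+)$ and satisfies
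\begin{equation}\label{defOa}
\Omega_\alpha''(x)=\frac{x+\alpha-1}{\pi x\sqrt{4\alpha-(x-\alpha-1)^2}},\qquad \gamma_-<x<\gamma_+ .
\end{equation}
There is at most one such function, and Lemma \ref{shapeY} below exhibits it.

\begin{theorem}\label{th2}
For Wishart matrices $Y_N$ with $M/N\to\alpha\ge1$,
\[
\sup_{x\in\R}\Bigl|\frac1N\,w_{Y_N}(xN)-\Omega_\alpha(x)\Bigr|\xrightarrow[N\to\infty]{}0
\]
in $L^1$, and hence in probability.
\end{theorem}

\begin{remark}
These statements contain Theorems 1 and 2 of \cite{Buf}, where all moments of the entries are assumed finite. The contribution of this note is the proof.
\end{remark}

The proof in \cite{Buf} computes $\tr S^k-\tr\hat S^k$ by counting words and weighted Dyck paths. It then passes from moments to uniform convergence by means of a bound on the extreme eigenvalues and a comparison of topologies. Erd\H os and Schr\"oder \cite{ES} used the local semicircle law to obtain much finer results, including the fluctuations of the diagram. Related results for sample covariance matrices and for unitarily invariant matrices are in \cite{CE} and \cite{FH}.

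The closest work, and the shortest derivation known to us, is that of Sodin \cite[\S\S2.2, 2.3.5]{Sod}, who follows Kerov's approach and states the Wigner case for entries of finite variance. It has two inputs. The first is the semicircle law for the spectral measure of a coordinate vector, for which the reader is referred to Pastur's method. The second is the theorem of Markov, Akhiezer--Krein and Kerov that the diagrams supported in a fixed segment are homeomorphic to the probability measures on that segment. To apply it, one must also confine the spectrum to a segment or extend the theorem to unbounded supports.

We replace the second input, together with the question of supports, by the elementary identity
\[
w_S(x)=-\frac2\pi\int_0^\infty\log\bigl|\,y\,\bigl((x+iy-S)^{-1}\bigr)_{NN}\bigr|\,dy .
\]
This is a case of the formula of Coulson and Jacobs \cite{Cou,CJ} for the difference of two molecular energies; see \cite{Far} for resolvent versions in graph theory. We have not seen it applied to Kerov's diagrams. The integrand has an explicit integrable majorant, so it suffices to find the limit of one resolvent entry at each fixed non-real point. We do this in full by the classical Stieltjes transform argument, which goes back to \cite{MP,Pas}; see also \cite[Section 2.4]{AGZ}. The limit shapes then come from elementary antiderivatives. No result of random matrix theory is assumed in the proofs of the two theorems.

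Section 2 contains the integral formula and the passage to the limit. Theorems \ref{th1} and \ref{th2} are proved in Sections 3 and 4. Section 5, on which the theorems do not depend, recovers the transition measures of the two curves.

\section{Continual Young diagrams}

A $1$-Lipschitz function on $\R$ that equals $|x-c|$ for large $|x|$ is called a \emph{continual Young diagram} with \emph{center} $c$.

Throughout, $z=x+iy$ with $y>0$. For a real symmetric matrix $S$ of size $N$ we write
\[
S=\begin{pmatrix}\hat S&h\\ h^t&a\end{pmatrix},\qquad
G=(z-S)^{-1},\qquad \hat G=(z-\hat S)^{-1},\qquad s=\frac1N\tr G .
\]
Thus $w_S$ has center $a$, and $\|G\|,\|\hat G\|\le1/y$. Cramer's rule and the Schur complement formula give
\begin{equation}\label{schur}
f(z):=\frac{\det(z-S)}{\det(z-\hat S)}=\frac1{G_{NN}}=z-a-h^t\hat Gh .
\end{equation}
When $S$ depends on $N$, so do $a,h,s,f$; we omit the index.

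\begin{lemma}\label{coulson}
For every $x\in\R$,
\begin{equation}\label{int}
w_S(x)=\frac2\pi\int_0^\infty\log\frac{|f(x+iy)|}{y}\,dy ,
\end{equation}
and
\begin{equation}\label{bound}
1\le\frac{|f(x+iy)|}{y}\le1+\frac{(x-a)^2+|h|^2}{y^2}.
\end{equation}
\end{lemma}

\begin{proof}
For real $t$ we have
\[
\int_0^\infty\log\frac{|t+iy|}{y}\,dy=\frac{|t|}2\int_0^\infty\log(1+u^{-2})\,du=\frac\pi2|t| .
\]
Applying this to each term of \eqref{defw} gives \eqref{int}. The lower bound in \eqref{bound} says that $|G_{NN}|\le1/y$. The upper bound follows from $|z-a|\le y+(x-a)^2/y$ and $|h^t\hat Gh|\le|h|^2/y$.
\end{proof}

\begin{lemma}\label{limit}
Let $F$ be a continuous function on the upper half-plane with $|F(z)|\ge y$, and suppose that
\[
\omega(x):=\frac2\pi\int_0^\infty\log\frac{|F(x+iy)|}{y}\,dy
\]
is a continual Young diagram with center $c$. Let $S=S_N$ be random real symmetric matrices such that, as $N\to\infty$,
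\[
\E(a-c)^2\to0,\qquad \E|h|^2=O(1),\qquad \E|f(z)-F(z)|\to0\quad\text{for each }z .
\]
Then $\E\sup_{x\in\R}|w_S(x)-\omega(x)|\to0$.
\end{lemma}

\begin{proof}
Put $d=w_S-\omega$ and fix $x$. By \eqref{int},
\[
\E|d(x)|\le\frac2\pi\int_0^\infty\E\Bigl|\log\frac{|f|}y-\log\frac{|F|}y\Bigr|\,dy .
\]
Since $|f|,|F|\ge y$, the integrand is at most $\E|f-F|/y$, which tends to $0$. By \eqref{bound} and Jensen's inequality, for large $N$ it is also at most $\log(1+K/y^2)+\log(|F|/y)$, with $K$ independent of $N$ and $y$. This function is integrable, so $\E|d(x)|\to0$ by dominated convergence.

Choose $L>|c|$ such that $\omega(x)=|x-c|$ for $|x|\ge L$. On each of the half-lines $\pm x\ge L$, the slope of $\omega$ is $\pm1$ and $w_S$ is $1$-Lipschitz. Hence $d$ is monotone there, and it eventually equals $\pm(c-a)$. On $[-L,L]$ the function $d$ is $2$-Lipschitz. So, if $T$ is a finite $\varepsilon$-net of $[-L,L]$ containing $\pm L$, then
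\[
\sup_{x\in\R}|d(x)|\le|a-c|+2\varepsilon+\sum_{t\in T}|d(t)| .
\]
Take expectations, let $N\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\section{Proof of Theorem \ref{th1}}

The first lemma collects the three classical resolvent estimates used for both ensembles. The proof of (a) is the one found, for example, in \cite[Section 3]{ES}.

\begin{lemma}\label{tools}
Fix $z$ in the upper half-plane.

{\rm(a)} For every real symmetric $S$ we have $|\tr G-\tr\hat G|\le1/y$.

{\rm(b)} Let $\xi\in\R^n$ have independent standard entries. Let $C$ be a random complex symmetric matrix, independent of $\xi$, whose norm is bounded by a constant $r$. Then
\[
\E|\xi^tC\xi-\tr C|\le r\sqrt{(\kappa+1)n}.
\]

{\rm(c)} Let the law of $S$ be invariant under simultaneous permutations of rows and columns. Let $B,F\in\mathbb C$ be constants with $\im F\ge y$ and $\im(Bs)\le0$ almost surely. Then
\[
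\E|f-F|\le\Bigl(1+\frac{|B|}{y^2}\Bigr)\,\E\Bigl|f+Bs-\Bigl(F+\frac BF\Bigr)\Bigr| .
\]
\end{lemma}

\begin{proof}
(a) By \eqref{schur}, $\tr G-\tr\hat G=f'/f$ and
\[
|f'|=|1+h^t\hat G^2h|\le1+|\hat Gh|^2=\frac{\im f}{y}\le\frac{|f|}y .
\]

(b) Given $C$, the terms of
\[
\xi^tC\xi-\tr C=\sum_iC_{ii}(\xi_i^2-1)+2\sum_{i<j}C_{ij}\xi_i\xi_j
\]
are orthogonal. Hence the conditional second absolute moment is at most $(\kappa+1)\sum_{i,j}|C_{ij}|^2\le(\kappa+1)nr^2$.

(c) Put $\delta=1/F-s$ and $e_i=1/G_{ii}-F-B\delta$. The $e_i$ are identically distributed, and $e_N=f+Bs-(F+B/F)$. Moreover,
\[
\frac1N\sum_{i=1}^NG_{ii}e_i=1-sF-Bs\delta=\delta\,(F-Bs).
\]
Since $|G_{ii}|\le1/y$ and $\im(F-Bs)\ge y$, we get $\E|\delta|\le y^{-2}\,\E|e_N|$. Finally, $f-F=e_N+B\delta$.
\end{proof}

Let $J(z)=\frac12\bigl(z+\sqrt{z-2}\,\sqrt{z+2}\bigr)$, with principal square roots. This holomorphic function maps the upper half-plane into itself and satisfies
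\begin{equation}\label{J}
J+\frac1J=z,\qquad\text{whence}\qquad \im J\ge y,\qquad J=z+O(1/y).
\end{equation}
It extends continuously to $\R$, with $J(x)>1$ for $x>2$, $J(x)<-1$ for $x<-2$, and $J(2\cos\theta)=e^{i\theta}$ for $0\le\theta\le\pi$. All arguments of complex numbers below are taken in $[0,\pi]$.

\begin{lemma}\label{convX}
For $S=X_N/\sqrt N$ and each $z$, we have $\E|f(z)-J(z)|\to0$.
\end{lemma}

\begin{proof}
Here $h=\xi/\sqrt N$, where $\xi\in\R^{N-1}$ has independent standard entries and is independent of $\hat G$. By \eqref{schur},
\[
f+s-z=-a-\frac{\xi^t\hat G\xi-\tr\hat G}{N}+\frac{\tr G-\tr\hat G}{N}.
\]
This tends to $0$ in $L^1$, by $\E a^2=1/N$ and Lemma \ref{tools}(a),(b). Since $\im s<0$ and $z=J+1/J$, Lemma \ref{tools}(c) with $B=1$ and $F=J(z)$ gives the claim.
\end{proof}

\begin{lemma}\label{shapeX}
For every $x\in\R$,
\[
\frac2\pi\int_0^\infty\log\frac{|J(x+iy)|}{y}\,dy=\Omega(x).
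\]
\end{lemma}

\begin{proof}
Put $\Phi=z\log J-J+1/J$. By \eqref{J},
\[
\Phi'=\log J+J'\,(z/J-1-1/J^2)=\log J .
\]
Hence $\partial_y\im\Phi=\log|J|$, and the integrand has the antiderivative
\[
P(y)=\im\Phi-y\log y+y=y\log\frac{|J|}y+(y-\im J)+x\arg J+\im\frac1J .
\]
The term $y\log(|J|/y)$ vanishes at both ends, because $y\le|J|=O(1)$ as $y\to0$ and $|J|/y=1+O(y^{-2})$ as $y\to\infty$. Thus $P(0+)=\im\Phi(x)$ and, by \eqref{J}, $P(\infty)=\pi x/2$. So the left-hand side of the lemma is $x-\frac2\pi\im\Phi(x)$. The value of $\im\Phi(x)$ is $0$ for $x>2$, $\pi x$ for $x<-2$, and $x\theta-2\sin\theta$ for $x=2\cos\theta$. In each case we obtain $\Omega(x)$.
\end{proof}

For $S=X_N/\sqrt N$ we have $\E a^2=1/N$ and $\E|h|^2\le1$. By Lemmas \ref{convX} and \ref{shapeX}, Lemma \ref{limit} applies with $F=J$, $\omega=\Omega$ and $c=0$. This proves Theorem \ref{th1}.

\section{Proof of Theorem \ref{th2}}

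The role of $J$ is now played by
\[
F(z)=1+\sqrt\alpha\,J\Bigl(\frac{z-1-\alpha}{\sqrt\alpha}\Bigr).
\]
From \eqref{J} we get $\im F\ge y$ and $z=F+\alpha+\alpha/(F-1)$. Consequently
\begin{equation}\label{F}
\frac zF=1+\frac\alpha{F-1},\qquad F+\frac zF=z+1-\alpha,\qquad F=z-\alpha+O(1/y).
\end{equation}

\begin{lemma}\label{convY}
For $S=Y_N/N$ we have $\E(a-\alpha)^2\to0$, $\E|h|^2=O(1)$, and $\E|f(z)-F(z)|\to0$ for each $z$.
\end{lemma}

\begin{proof}
Let $\xi^t$ be the last row of $\mathcal W_N$, and let $\sqrt N\,V$ be the matrix formed by the other rows. Then $\hat S=VV^t$, $h=V\xi/\sqrt N$ and $a=|\xi|^2/N$. Hence
\[
\E(a-\alpha)^2\le\Bigl(\frac MN-\alpha\Bigr)^2+\frac{\kappa M}{N^2},\qquad
\E|h|^2=\frac{(N-1)M}{N^2},
\]
which gives the first two claims.

The symmetric matrix $C=V^t\hat GV$ is independent of $\xi$, and
\[
\tr C=\tr(\hat G\hat S)=z\tr\hat G-(N-1).
\]
The singular value decomposition of $V$ gives $\|C\|=\max_j|\mu_j/(z-\mu_j)|\le1+|z|/y$. By \eqref{schur}, $f=z-a-\xi^tC\xi/N$, so
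\[
f+zs-(z+1-\alpha)=(\alpha-a)-\frac{\xi^tC\xi-\tr C}{N}+\frac{z(\tr G-\tr\hat G)-1}{N}.
\]
This tends to $0$ in $L^1$, by the first claim and Lemma \ref{tools}(a),(b). Since all $\lambda_i\ge0$, we have $\im(zs)=\frac1N\sum_i\im\frac{\lambda_i}{z-\lambda_i}\le0$. In view of \eqref{F}, Lemma \ref{tools}(c) with $B=z$ gives the third claim.
\end{proof}

\begin{lemma}\label{shapeY}
The function $\Omega_\alpha$ is a continual Young diagram with center $\alpha$, and for every $x\in\R$,
\[
\frac2\pi\int_0^\infty\log\frac{|F(x+iy)|}{y}\,dy=\Omega_\alpha(x).
\]
\end{lemma}

\begin{proof}
Denote the left-hand side by $\omega(x)$, and put $\Phi=z\log F-F-\alpha\log(F-1)$. The first identity in \eqref{F} gives $\Phi'=\log F$. As in Lemma \ref{shapeX}, the integrand has the antiderivative
\[
P(y)=y\log\frac{|F|}y+(y-\im F)+x\arg F-\alpha\arg(F-1),
\]
whose first term vanishes at both ends. Now $P(\infty)=\pi(x-\alpha)/2$, so
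\begin{gather*}
\omega(x)=x-\alpha-\frac2\pi\im\Phi(x),\\
\im\Phi(x)=x\arg F(x)-\alpha\arg(F(x)-1)-\im F(x).
\end{gather*}
Here $F(x)\ne1$, and by \eqref{F} the value $F(x)=0$ is possible only at $x=0$, where $x\arg F(x)$ is read as $0$. Therefore $\omega$ is continuous.

For $x>\gamma_+$ we have $F(x)>1$, so $\im\Phi(x)=0$. For $x<\gamma_-$ we have $F(x)<1-\sqrt\alpha\le0$, so $\im\Phi(x)=\pi(x-\alpha)$. In both cases $\omega(x)=|x-\alpha|$.

On $(\gamma_-,\gamma_+)$ the function $F$ is smooth and non-real, and $\Phi'=\log F$ still holds. By \eqref{F} it solves the real quadratic equation $F^2-(x+1-\alpha)F+x=0$. Thus $|F|=\sqrt x$ and $\re F=(x+1-\alpha)/2$, and
\[
\omega'(x)=1-\frac2\pi\arg F(x)=\frac2\pi\arcsin\frac{x+1-\alpha}{2\sqrt x}.
\]
In particular, $\omega$ is $1$-Lipschitz. One more differentiation gives \eqref{defOa}, because $4x-(x+1-\alpha)^2=4\alpha-(x-\alpha-1)^2$.
\end{proof}

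By Lemmas \ref{convY} and \ref{shapeY}, Lemma \ref{limit} applies to $S=Y_N/N$ with $\omega=\Omega_\alpha$ and $c=\alpha$. This proves Theorem \ref{th2}.

\section{Connection with the semicircle and Marchenko--Pastur laws}

The two classical spectral laws enter the proofs only through $J$ and $F$. It is well known (see \cite{AGZ,MP}) that $1/J$ and $1/F$ are the Cauchy transforms $\int(z-t)^{-1}\rho(dt)$ of the semicircle law and of the Marchenko--Pastur law with parameter $\alpha\ge1$. Their densities are, respectively,
\[
\frac{\sqrt{4-t^2}}{2\pi}\ \text{ on }(-2,2),\qquad
\frac{\sqrt{4\alpha-(t-\alpha-1)^2}}{2\pi t}\ \text{ on }(\gamma_-,\gamma_+).
\]
A probability measure $\rho$ is the \emph{transition measure} of a continual Young diagram $\omega$ if, in the upper half-plane,
\begin{equation}\label{MK}
z\int\frac{\rho(dt)}{z-t}=\exp\int_\R\frac{\omega(t)-|t|}{2(z-t)^2}\,dt .
\end{equation}
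This is Kerov's definition \cite{Ker} after an integration by parts. The following facts, due to Kerov \cite{Ker} and Bufetov \cite{Buf} respectively, now come as corollaries.

\begin{proposition}
The curve $\Omega$ has the semicircle law as its transition measure. For $\alpha\ge1$, the curve $\Omega_\alpha$ has the Marchenko--Pastur law with parameter $\alpha$ as its transition measure.
\end{proposition}

\begin{proof}
The second derivative of $(w_S(t)-|t|)/2$ is $\sum_i\delta_{\lambda_i}-\sum_j\delta_{\mu_j}-\delta_0$. Integrating by parts twice, we find that for $\omega=w_S$ the right-hand side of \eqref{MK} equals $z/f(z)$. That side is continuous in $\omega$ with respect to the uniform distance. Take $S=X_N/\sqrt N$ or $S=Y_N/N$, and pass to the limit in probability using Theorems \ref{th1}, \ref{th2} and Lemmas \ref{convX}, \ref{convY}. It follows that the right-hand side of \eqref{MK} equals $z/J(z)$ for $\Omega$ and $z/F(z)$ for $\Omega_\alpha$.
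\end{proof}

\end{document}
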